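# Synchronization bounds for solving horizontal linear complementarity problems on parallel computers

Claude

*Autonomous unpublished manuscript*

**Summary**

In this article, we study how often processors must synchronize to solve a horizontal linear complementarity problem of order $n=\ell s$. Each of $\ell$ processors holds $s$ consecutive entries of the known term, with $s$ a multiple of four. We prove that for every $\varepsilon>0$ there is a small $\kappa>0$ such that every method with messages of at most $s^\kappa$ bits needs $\min(\ell,s^\kappa)^{1-\varepsilon}$ synchronizations in the worst case, once this minimum is large. The bound allows randomization and unlimited local work. It holds for an explicit pair of symmetric tridiagonal $M$-matrices whose entries differ by a factor arbitrarily close to one.

For tridiagonal column diagonally dominant problems with polynomially bounded data, inverse dominance gap and inverse tolerance, we show that $O(\ell\log n)$ synchronizations suffice. If the matrices are also $M$-matrices satisfying the entrywise domination assumed by Mezzadri for modulus-based multisplitting, then $O(\log n)$ suffice. Finally, approximating general strictly column diagonally dominant problems with unary data is complete for the complexity class CC.

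**KEYWORDS**
communication lower bounds, horizontal linear complementarity problems, matrix multisplitting, parallel computing

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\qquad z^Tw=0. \tag{1}$$

Such problems arise, for example, in hydrodynamic lubrication.$^{1}$ They can be solved by modulus-based splitting methods$^{2,3}$ and by nonsmooth Newton methods.$^{4}$

Building on multisplitting methods for linear systems$^{5}$ and for standard complementarity problems,$^{6}$ Mezzadri$^{7}$ introduced modulus-based synchronous multisplitting (MM) methods for (1). He proved convergence for $H_+$-matrices with matching signs that satisfy

$$|b_{ij}|/b_{jj}\le |a_{ij}|/a_{jj}\qquad(i\ne j). \tag{2}$$

Condition (2) is equivalent to the existence of the parameter matrix $\Omega$ required in theorem 2 of Reference 7. In his experiments, the iteration counts hardly change as the number $\ell$ of processors grows.

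However, the convergence guarantee deteriorates when diagonal dominance is weak. For tridiagonal linear systems this can be repaired, since the partition method$^{8}$ needs one synchronization for any $\ell$. We ask whether some Newton step, coarse problem or other device can make the number of synchronizations essentially independent of $\ell$ for HLCPs too.

The results known to us do not decide this. Recent iteration bounds for interior point methods are upper bounds, polynomial in $n$.$^{9,10}$ Mesh-dependent growth has been established for particular active set methods.$^{11}$ Standard communication lower bounds in linear algebra and distributed optimization restrict the operations of the algorithm.$^{12,13}$ Lower bounds for pointer chasing$^{14,15}$ have no such restriction, but they use arbitrary maps. Tridiagonal $M$-matrices transmit only *order-preserving* scalar maps, to which bisection and bracketing apply.

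We show that the answer is negative when messages are limited to a small power of the block size. We also show that (2) is a sharp threshold. For tridiagonal column diagonally dominant $M$-matrices, with data, inverse dominance gap and inverse tolerance polynomial in $n$, the situation is as follows.

| Matrices | Synchronizations | Bits per message |
|---|---|---|
| $A=B$ (classical) | $1$ | $O(\log n)$ |
| (2) holds | $O(\log n)$ | $O(\log^2 n)$ |
| (2) holds up to a fixed factor $1+\eta>1$ | at least $\ell^{1-\varepsilon}$ in the worst case, for large $\ell\le s^\kappa$ | up to $s^\kappa$ |
| no further condition | $O(\ell\log n)$, randomized | $O(\log n)$ |

In Section 2 we define the class of methods. In Section 3 we prove the lower bound, which is our main result. Section 4 contains the two upper bounds. In Section 5 we treat general sparsity patterns with unrestricted communication, and Section 6 concludes.

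## 2 | SYNCHRONOUS METHODS FOR HLCPS

### 2.1 | Notation and preliminaries

Inequalities between vectors or matrices are entrywise. We write $x^\pm=\max(\pm x,0)$ and $[N]=\{0,\dots,N-1\}$. The vector of ones is $e$, and $e_j$ is the $j$th unit vector. A $Z$-matrix has nonpositive off-diagonal entries. For $\gamma>0$, we call $A$ *$\gamma$-dominant* if $a_{jj}-\sum_{i\ne j}|a_{ij}|\ge\gamma$ for all $j$.

With $x=z-w$, problem (1) becomes

$$G(x):=Ax^+-Bx^-=q.$$

Let $D_A,D_B$ be the diagonal parts of $A,B$, and set $P_A=I-AD_A^{-1}$ and $P_B=I-BD_B^{-1}$. With $u=D_Az-D_Bw$, the problem also reads

$$u=T(u):=P_Au^+-P_Bu^-+q. \tag{3}$$

Iterating $T$ is the MM Jacobi method of Reference 7 with $\Omega=D_AD_B^{-1}$. We denote the solutions by $x^*$ and $u^*$. The following facts are standard.

**Lemma 1.** *Let $A,B$ be $\gamma$-dominant. Then $T$ is a contraction in the 1-norm, (1) has a unique solution, and $\gamma\|x-y\|_1\le\|G(x)-G(y)\|_1$. If $A,B$ are also $Z$-matrices, then $G(x)\le G(y)$ implies $x\le y$.*

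*Proof.* There is a diagonal matrix $0\le\Theta\le I$ with $x^+-y^+=\Theta(x-y)$. Hence

$$G(x)-G(y)=[A\Theta+B(I-\Theta)](x-y). \tag{4}$$

The matrix in brackets is $\gamma$-dominant, and its inverse is nonnegative if it is a $Z$-matrix. The analogous identity for $T$ gives the contraction factor $\max(\|P_A\|_1,\|P_B\|_1)<1$. ∎

We also use basic properties of entropy and mutual information,$^{16}$ with natural logarithms. In particular, Pinsker's inequality states that two distributions at total variation distance $t$ have relative entropy at least $2t^2$.

### 2.2 | Formulating the class of methods

As in the experiments of Reference 7, we divide the indices into $\ell$ consecutive blocks of length $s=n/\ell$.

**Definition 1** (Synchronous method). All processors know $A$, $B$ and a common random string. Processor $k$ also knows the $k$th block of $q$. In one *synchronization*, all processors simultaneously broadcast $\beta$ bits each. A message is an arbitrary function of what its sender knows, including all earlier messages. At the end, each processor outputs an approximation of its block of $x^*$.

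The method has *tolerance* $\tau$ on a set of known terms if, for each $q$ in the set, all output components are within $\tau$ of $x^*$ with probability at least $2/3$.

Local computation and preprocessing of $A,B$ are free.

*Remark 1.* Consider tridiagonal matrices and finite-precision arithmetic. Each of the following can be done with one synchronization, in which every processor sends $O(1)$ numbers:

- an MM iteration with the block splittings of section 4 of Reference 7;
- a matrix-vector product, an inner product or a norm;
- the solution of a diagonally dominant tridiagonal system by the partition method.$^{8}$

Definition 1 therefore covers MM, nonsmooth Newton, active set and interior point methods. It also allows exact subdomain solves and arbitrary coarse problems assembled from the messages.

### 2.3 | A special pair of matrices

For $0<\eta\le1$ and even $n$, let

$$\gamma=n^{-6},\qquad B=\operatorname{tridiag}(-1,\,2+\gamma,\,-1),\qquad A=B+\eta\, I_{n/2}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{5}$$

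These are symmetric, tridiagonal, $\gamma$-dominant $M$-matrices with condition number $O(n^2)$. They satisfy (2) if its right-hand side is multiplied by $1+\eta$. For $\eta=0$, problem (1) would be the linear system $Bx=q$.

## 3 | LOWER BOUND ANALYSIS

We first show that, with the matrices (5), the blocks of $q$ can encode a chain of arbitrary nondecreasing maps. Then we show that such a chain can evaluate a certain labeling of a tree. Finally, we prove that this labeling needs many synchronizations.

### 3.1 | Encoding nondecreasing maps in the known term

**Lemma 2.** *Let $A,B$ be given by (5), and let $s$ be a multiple of four that is sufficiently large in terms of $\eta$. Let $N=\lfloor\sqrt s/2\rfloor$ and $1\le m\le\ell/2$. To any nondecreasing maps $f_1,\dots,f_m:[N]\to[N]$ one can associate $q\in\mathbb Z^n$, with $\|q\|_\infty\le n^6$, such that*

$$\big|\,n^{-4}x^*_{ms+1}-f_m\circ\dots\circ f_1(0)\,\big|\le 1/4.$$

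*Block $k$ of $q$ depends only on $f_k$ if $k\le m$, and on none of the maps if $k>m$.*

*Proof.* Put $\lambda=1+\eta$ and $\varphi(t)=\lambda t^+-t^-$. For $0\le i\le n$, let edge $i$ join the indices $i$ and $i+1$. Let $\varphi_i=\varphi$ for odd $i$, and let $\varphi_i$ be the identity for even $i$. With $x_0=x_{n+1}=0$, we have

$$G_i(x)=F_i-F_{i-1}+\gamma x_i,\qquad F_i:=\varphi_i(x_i)-\varphi_i(x_{i+1}). \tag{6}$$

We will choose numbers $c_0,\dots,c_n$, with $c_i=0$ whenever $s$ divides $i$, and put $q^0_i=c_i-c_{i-1}$. The relation $F_i=c_i$ means

$$x_{i+1}=\varphi_i^{-1}(\varphi_i(x_i)-c_i). \tag{7}$$

This step is the identity when $c_i=0$.

*Step 1: elementary maps.* Let $\mu=\lambda^\nu$ be the least power of $\lambda$ that is at least $8N$, and let $M=2\mu N+1$. Then $\mu\le16N$, $N^2\le n/8$ and $M\le5n$.

Divide the edges $1,\dots,n$ into consecutive groups of four. For $|t|,|p|\le M$, the four steps (7) of a group realize the following maps.

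| Elementary map | Values of $c_i$ in the group |
|---|---|
| $t\mapsto t+p$ | $0,\ -p,\ 0,\ 0$ |
| $t\mapsto t/\lambda$ | $0,\ M,\ -2M,\ M/\lambda$ |
| $t\mapsto p+\varphi(t-p)$ | $0,\ p,\ 4M,\ -4M-p$ |
| $t\mapsto p+\varphi^{-1}(t-p)$ | $0,\ p+2M,\ -2M,\ -p$ |

In all cases $|c_i|\le5M$, and the intermediate values have modulus at most $6M$. The third step of a group is 2-Lipschitz, and the other three are translations.

*Step 2: the blocks.* For $f=f_k$, put $\omega_p=(f(p+1)-f(p))/(\mu-\mu^{-1})\in[0,1/2)$ and

$$g(t)=f(0)+\frac t\mu+(\mu-\mu^{-1})\sum_{p=0}^{N-2}\min\{(t-p-\tfrac14)^+,\ \omega_p\}.$$

For $p\in[N]$, we then have

$$|t-p|\le\tfrac14\quad\Longrightarrow\quad |g(t)-f(p)|=|t|/\mu\le\tfrac18. \tag{8}$$

To obtain $g$ from elementary maps, divide $\nu$ times by $\lambda$ and add $f(0)$. Then treat the breakpoints $t_0$ of $g$ from left to right. At each one, apply the third or the fourth elementary map $2\nu$ times with $p=g(t_0)$, according to whether the slope rises or falls.

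This uses at most $4\nu N$ groups, which is at most $s/4-1$ because $\nu=O(\eta^{-1}\log N)$. We place these groups from edge $(k-1)s+1$ onward, and set the remaining $c_i$ up to edge $ks$ to zero.

Every partial composition has slopes in $[\mu^{-1},\mu]$ and maps $0$ into $[0,N]$. So it is bounded by $M-1$ on $[-N,N]$. Moreover, every run of consecutive elementary maps within the block is $\mu^2$-Lipschitz.

In each block $k>m$, the last group is the identity and all other groups divide by $\lambda$. There are at least $n/16$ such divisions in total.

*Step 3: perturbed trajectories.* Let $\delta=n^{-4}$. Define $\overline x$ and $\underline x$ by $x_0=0$ and

$$x_{i+1}=\varphi_i^{-1}\big(\varphi_i(x_i)-c_i\pm(n-i)\delta\big),\qquad 0\le i<n,$$

with the upper sign for $\overline x$. If the input of a group has modulus at most $M$, its output differs from that of the elementary map by at most $8n\delta$.

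Suppose that the input of a block $k\le m$ is within $1/4$ of $p\in[N]$. By induction over its groups, their inputs stay in $[-M,M]$ and the accumulated error is at most

$$(s/4)\,8n\delta\,\mu^2\le32/n\le1/8.$$

By (8), the output of the block is within $1/4$ of $f_k(p)$. Since $x_1=\pm n\delta$, both $\overline x_{ms+1}$ and $\underline x_{ms+1}$ are within $1/4$ of $f_m\circ\dots\circ f_1(0)$.

In the later blocks the elementary maps are 1-Lipschitz, so the further error is at most $2n^2\delta$. Hence all components of $\overline x$ and $\underline x$ have modulus at most $7M$.

The unperturbed trajectory (7) lies between $\underline x$ and $\overline x$, because every step is increasing. Its $n$th component has modulus at most $N\lambda^{-n/16}\le\delta/4$. Thus $\overline x_n\ge-\delta/4$ and $\underline x_n\le\delta/4$.

*Step 4: comparison.* By (6),

$$G_i(\overline x)-q_i^0=\delta+\gamma\overline x_i\quad(i<n),\qquad G_n(\overline x)-q_n^0=\delta+(1+\gamma)\overline x_n.$$

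Since $7M\gamma\le\delta/2$, we obtain $G(\overline x)\ge q^0+\frac\delta2e$. In the same way, $G(\underline x)\le q^0-\frac\delta2e$.

Let $q$ be $q^0/\delta$ rounded to the nearest integer vector. Its blocks depend on the maps as stated, and $\|q\|_\infty\le10Mn^4+1\le n^6$. By positive homogeneity,

$$G(\underline x)\le\delta q=G(\delta x^*)\le G(\overline x).$$

Lemma 1 gives $\underline x\le\delta x^*\le\overline x$, which proves the claim. ∎

### 3.2 | A labeling computed by nondecreasing maps

Consider the complete ordered tree of height $h$ in which every internal node has $D\ge2$ children. For a node $v$, let $\operatorname{pre}(v)$ list the left siblings of $v$ and of its ancestors, from top to bottom and from left to right.

Fix an alphabet $[\Lambda]$, and give each leaf $v$ a table $H_v:[\Lambda]^{|\operatorname{pre}(v)|}\to[\Lambda]$. We label the nodes from left to right:

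- the *address* $\alpha(v)$ is the string of labels of the nodes in $\operatorname{pre}(v)$;
- the label of a leaf $v$ is $H_v(\alpha(v))$;
- the label of an internal node is that of its last child.

Thus $\alpha(v)$ depends only on tables to the left of $v$. This dependency pattern adapts the graph used by Cohen and Pietrzak$^{17}$ for proofs of sequential work. Here, however, a whole address must fit in $O(\log n)$ bits. Labels can therefore be short enough for a method to try all values of several of them at once.

The next lemma uses Bennett's idea$^{18}$ of erasing intermediate results by running a computation backward. The point is that this erasure preserves lexicographic order.

**Lemma 3.** *Let $m=(2D-1)^h$ and $N\ge\Lambda^{(D-1)h+1}$. There are nondecreasing maps $f_1,\dots,f_m:[N]\to[N]$ such that $f_m\circ\dots\circ f_1(0)$ is the label of the root. Each $f_k$ is determined by the table of one leaf, and this leaf depends only on $k$.*

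*Proof.* A *step* is a strictly increasing partial map from strings of one fixed length to strings of another, in lexicographic order, that is determined by one table. The inverse of a step is a step. If $g$ is a step, so is $(t,a)\mapsto(g(t),a)$, where $a$ is one further digit.

We claim that each node $v$ of height $j$ has a sequence of $(2D-1)^j$ steps that maps any possible address $t$ to $(t,a)$, where $a$ is the resulting label of $v$. Moreover, all strings involved have length at most $|t|+(D-1)j+1$.

For a leaf, use the step $t\mapsto(t,H_v(t))$. For an internal node, apply the sequences of its $D$ children to obtain $(t,a_1,\dots,a_D)$. Then apply the inverses of the sequences of children $D-1,\dots,1$ to all digits except the last. The result is $(t,a_D)$. We have used $2D-1$ sequences of height $j-1$, on strings of length at most $|t|+(D-1)+(D-1)(j-1)+1$. This proves the claim.

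Apply the claim to the root, whose address is empty, and read strings as integers in base $\Lambda$. Extend each step $g$ to $[N]$ by letting $f(t)$ be the largest defined value $g(t')$ with $t'\le t$, or zero if there is none. ∎

### 3.3 | The cost of computing the labeling

We first bound the gain from skipping at most $h$ predecessors of each leaf.

**Lemma 4.** *Give each leaf a time $t(v)\in\{1,2,\dots\}\cup\{\infty\}$, and each internal node the time of its last child. Put*

$$\sigma(v)=\#\{v'\in\operatorname{pre}(v):t(v')\ge t(v)\}.$$

*If $\sigma(v)\le h$ for every leaf of finite time, then $t(\mathrm{root})\ge(D/8)^h$.*

*Proof.* Assume that $t(\mathrm{root})$ is finite. Call the root *useful*, and call a child $v'$ of a useful node $v$ useful if $t(v')\le t(v)$.

We claim that the subtree of a useful node $v$ of height $j$ contains at least $D^j2^{\sigma(v)-h}$ useful leaves. For $j=0$, this is the hypothesis. For $j>0$, suppose that $p$ children of $v$ are not useful. Every useful child $v'$ has $\sigma(v')\ge\sigma(v)$. The last child is useful and has $\sigma(v')\ge\sigma(v)+p$. By induction, the number of useful leaves is at least

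$$(D-1-p+2^p)\,D^{j-1}2^{\sigma(v)-h}\ge D^j2^{\sigma(v)-h}.$$

Hence the whole tree has at least $(D/2)^h$ useful leaves.

Now consider a useful leaf of time $r$. Every node on its path from the root has time at least $r$. Let $p_j$ count the left siblings of time at least $r$ of the path node at depth $j$. That node is the $(p_j+1)$th child of time at least $r$ of its parent, so $(p_1,\dots,p_h)$ determines the leaf. Since $\sum_jp_j\le h$, at most $\binom{2h}{h}\le4^h$ useful leaves have time $r$. Therefore $4^h\,t(\mathrm{root})\ge(D/2)^h$. ∎

**Lemma 5.** *Let all table entries be independent and uniform. Suppose that each of $m$ processors knows one table, with repetitions allowed, and that they synchronize $R<(D/8)^h$ times with $\beta$-bit messages. Then any function of the messages and of the common random string equals the root label with probability at most*

$$\frac2\Lambda+\Lambda^2R^2m\beta\Big(\frac2\Lambda\Big)^h. \tag{9}$$

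*Proof.* We may fix the random string. Let $\Pi_r$ be the record of the first $r$ synchronizations. Each message depends only on earlier messages and on one table. Hence the tuples of tables consistent with $\Pi_r$ form a product set, and the tables are independent given $\Pi_r$. The factor belonging to $H_v$ is determined by $\Pi_{r-1}$ and by the $r$th messages of the processors that know $H_v$.

Define the set of *exposed* addresses

$$X_v^r=\Big\{a:\ \max_{y\in[\Lambda]}\Pr[H_v(a)=y\mid\Pi_r]>2/\Lambda\Big\}.$$

Then $X_v^0$ is empty, and $X_v^r$ is a function of $(\Pi_{r-1},H_v)$.

By Pinsker's inequality, the mutual information between $H_v(a)$ and $\Pi_r$ is at least $2\Lambda^{-2}\Pr[a\in X_v^r]$. As the entries are independent, the sum of these informations is at most the entropy of $\Pi_r$, which is at most $rm\beta$. Therefore

$$\mathbb E\sum_v|X_v^r|\le\Lambda^2rm\beta. \tag{10}$$

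For a leaf $v$, let $t(v)$ be the first $r\le R$ with $\alpha(v)\in X_v^r$, or $\infty$ if there is none. Define the times of internal nodes and $\sigma$ as in Lemma 4. We bound the probability that $t(v)=r$ and $\sigma(v)>h$.

Condition on $\Pi_{r-1}$ and $H_v$, and fix $a\in X_v^r$. Reveal the tables to the left of $v$ one at a time, from left to right. Whenever we reach the rightmost leaf $v'$ of a node in $\operatorname{pre}(v)$, test whether its label equals the corresponding digit of $a$.

Call this test *blind* if $\alpha(v')\notin X_{v'}^{r-1}$. Whether the test is blind is known before $H_{v'}$ is revealed. By conditional independence, a blind test succeeds with probability at most $2/\Lambda$.

If $\alpha(v)=a$, $t(v)=r$ and $\sigma(v)>h$, then all tests succeed and at least $h$ of them are blind. This has probability at most $(2/\Lambda)^h$. Summing over $a$, $v$ and $r$, and using (10), we find that the hypothesis of Lemma 4 fails with probability at most the second term of (9).

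When that hypothesis holds, Lemma 4 gives $t(\mathrm{root})>R$. So the last leaf $v$ has $\alpha(v)\notin X_v^R$. Conditioning on $\Pi_R$ and on all other tables shows that this event occurs together with a correct answer with probability at most $2/\Lambda$. ∎

### 3.4 | The main theorem

**Theorem 1.** *For every $0<\varepsilon<1$ there is $\kappa>0$ with the following property. Let $0<\eta\le1$, let $n=\ell s$ with $s$ a multiple of four, and let $A,B$ be given by (5). Suppose that $L:=\min(\ell,s^\kappa)$ is sufficiently large in terms of $\varepsilon$ and $\eta$. Then every synchronous method with messages of at most $s^\kappa$ bits and tolerance $1$ on $\{q\in\mathbb Z^n:\|q\|_\infty\le n^6\}$ uses at least $L^{1-\varepsilon}$ synchronizations.*

*Proof.* Choose an integer $D$ with $(2D)^{\varepsilon/2}\ge16$, and put $\kappa=1/(36D)$. Let $h$ be the largest integer with $(2D)^h\le L/2$. Set

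$$m=(2D-1)^h,\qquad N=\lfloor\sqrt s/2\rfloor,\qquad\Lambda=\lfloor N^{1/(Dh)}\rfloor.$$

For large $L$, we have $h\ge4$ and $N\ge s^{1/3}$. Consequently $N^{1/D}\ge s^{12\kappa}\ge(2D)^{12h}$, so $\Lambda\ge(2D)^{12}$. Also,

$$(D/8)^h\ge(2D)^{h(1-\varepsilon/2)}\ge\big(L/(4D)\big)^{1-\varepsilon/2}\ge L^{1-\varepsilon}.$$

Suppose that a method uses $R<L^{1-\varepsilon}$ synchronizations. Draw the tables uniformly, and construct $q$ by Lemmas 3 and 2. The data of each of the first $m$ processors depend on one table. The remaining processors have fixed data, so their messages can be omitted.

In particular, the output of processor $m+1$ is a function of the messages and of the random string. Multiplying its first component by $n^{-4}$ and rounding gives the root label with probability at least $2/3$.

On the other hand, $R$, $m$, $\beta$ and $2^{3h/2}$ are all at most $s^\kappa$. Moreover,

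$$\Lambda^{2-h}\le\Lambda^{-h/2}\le2^{h/2}N^{-1/(2D)}\le2^{h/2}s^{-6\kappa}.$$

Hence (9) is at most $2/\Lambda+s^{-\kappa}<2/3$, which contradicts Lemma 5. ∎

*Remark 2.* Take $\varepsilon=1/2$ and $\ell=\lceil s^\kappa\rceil$. Consider any method whose iteration takes polylogarithmically many synchronizations, with messages of polylogarithmic length. By Theorem 1, it needs at least $n^{\kappa/4}$ iterations for some $q$, when $n$ is large. This applies to methods built from the operations in Remark 1, with polylogarithmic word length and polylogarithmically many such operations per iteration. None of them has mesh-independent worst-case convergence for the pair (5).

*Remark 3.* Some limit on message length is necessary, since $O(s\log n)$ bits let a processor broadcast all its data. Our value of $\kappa$ is very small, and the hard known terms are highly oscillatory. The theorem makes no claim about moderate sizes or smooth data.

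## 4 | UPPER BOUNDS

In this section, $A$ and $B$ are $\gamma$-dominant with any sparsity pattern, and $q$ is an integer vector. A known integer $U\ge2$ bounds $n$, $1/\gamma$, $1/\tau$ and the moduli of all entries of $A,B,q$. The contraction factor of $T$ is then at most $1-1/K$, where $K:=U^2$.

Let $J_k$ be the set of indices outside block $k$ that occur in the equations of block $k$, and let $\Gamma=\bigcup_kJ_k$. Let $I_k$ consist of $J_k$ and the indices of $\Gamma$ in block $k$. Let $d\ge1$ be the largest size of an $I_k$. For tridiagonal matrices, $d\le4$.

### 4.1 | The exponent in Theorem 1 is optimal

**Theorem 2.** *Under these assumptions, there is a randomized synchronous method of tolerance $\tau$ with $O(d\ell\log U)$ synchronizations and messages of $O(d\log U)$ bits.*

The proof is nonconstructive. It is related to the classical conversion of communication certificates into protocols.$^{19}$

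*Proof.* Put $\delta=U^{-12}$. Let $y$ be the restriction of $x^*$ to $\Gamma$, rounded to multiples of $\delta$, and let $y^k$ be the restriction of $y$ to $I_k$. Since $\|x^*\|_1\le U^3$, each component of $y$ takes at most $W=U^{O(1)}$ values.

Say that $\xi\in\mathbb R^{I_k}$ *fits* a known term for block $k$ if some $x$ satisfies the equations of that block and is within $\delta$ of $\xi$ on $I_k$. Call two vectors *compatible* if they fit a common known term.

Suppose that $y$ and $y'$ are compatible on every $I_k$. Assemble the common known terms into $\hat q$. From the $k$th witness for $y$ take block $k$, and assemble these blocks into $\hat x$. On $J_k$, the vector $\hat x$ differs from the $k$th witness by at most $2\delta$. So $\|G(\hat x)-\hat q\|_1\le2\delta U^3$.

The same holds for $y'$. Lemma 1 then shows that $y'$ is within $4\delta U^4+3\delta\le5\delta U^4$ of $x^*$ on $\Gamma$. If each processor solves its equations with the values $y'$ on $J_k$, Lemma 1 for the diagonal blocks bounds the error by $5\delta U^8\le\tau$.

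It thus suffices to find such a $y'$. There are finitely many inputs, and finitely many deterministic protocols of the given length that output a grid vector $y'$. By the minimax theorem, we may therefore assume that $q$ has a known distribution.

In synchronization $r$, processor $k$ broadcasts a fresh sample $\xi^k$ from the conditional law of $y^k$, given the earlier messages $\Pi_{r-1}$ and its own block of $q$. Both $\xi^k$ and $y^k$ fit that block, so they are always compatible. Given $\Pi_{r-1}$, they also have the same marginal law.

Let $\theta_{k,r}$ be the probability that two independent samples from this marginal law are incompatible. Comparing the joint and product laws on the event of compatibility shows that, given $\Pi_{r-1}$, the mutual information between $\xi^k$ and $y^k$ is at least $-\ln(1-\theta_{k,r})\ge\theta_{k,r}$. The entropy of $y^k$ is at most $d\ln W$, so the chain rule gives

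$$\sum_r\sum_k\mathbb E\,\theta_{k,r}\le\ell d\ln W.$$

Hence some $r\le\lceil3\ell d\ln W\rceil$ has $\sum_k\mathbb E\,\theta_{k,r}\le1/3$. Stop after $r-1$ synchronizations, and use the common random string to draw $y'$ from the law of $y$ given $\Pi_{r-1}$. It is compatible with $y$ on every $I_k$ with probability at least $2/3$. ∎

### 4.2 | Logarithmically many synchronizations under domination

Assume now that $A,B$ are also $Z$-matrices and that (2) holds. Then $0\le P_B\le P_A$ and

$$T(u)=P_Bu+(P_A-P_B)u^++q. \tag{11}$$

Let block $k$ of $\Phi(u)$ be the exact solution of block $k$ of (3), with the values on $J_k$ taken from $u$. Thus $\Phi(u)$ depends only on the components of $u$ in $\Gamma$, and $\Phi(u^*)=u^*$. Put $v=(I-P_A)^{-1}e$, so that $e\le v\le U^3e$.

**Lemma 6.** *Each $\Phi_i$ is nondecreasing, convex and $K$-Lipschitz in the 1-norm. For $y\ge0$, the increment $\Phi_i(u+y)-\Phi_i(u)$ is nondecreasing in $u$. Moreover,*

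$$\Phi(u+tv)\le\Phi(u)+t(v-e)\qquad(t\ge0). \tag{12}$$

*Proof.* The Lipschitz bound follows from the contraction property of $T$.

The nondecreasing convex functions with nondecreasing increments include the constants and the coordinates. They are closed under nonnegative combinations and limits. They are also closed under $g\mapsto g^+$, because $(a+b)^+-a^+$ is nondecreasing in $a$ and in $b\ge0$. By (11), the local fixed-point iteration started at zero stays in this class, and so does its limit $\Phi_i$.

Let $\Delta\ge0$ be block $k$ of $\Phi(u+tv)-\Phi(u)$. Let $P$ and $v'$ be the corresponding blocks of $P_A$ and $v$. By (11) and $P_Av=v-e$,

$$(I-P)\Delta\le t\,[(I-P)v'-e].$$

Since $(I-P)^{-1}\ge I$, this gives (12). ∎

The following method adds a nonlinear coarse problem to exact local solves. Compressing residual functions on a geometric grid is an idea also used by Chen, Peng and Wang$^{20}$ for symmetric flow diffusion.

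**Method 1** (Multisplitting with a tabulated coarse problem). Fix $0<\delta<1$. All processors store the same $u\in\mathbb R^\Gamma$, initially the restriction of $Uv$. Repeat the following steps.

1. For each $i\in\Gamma$ in its block and each $j\in J_k$, processor $k$ computes
$$r_i=u_i-\Phi_i(u),\qquad\psi_{ij}(t)=\Phi_i(u)-\Phi_i(u-te_j)$$
at the nodes $t=0,\delta,2\delta,4\delta,\dots$, up to the first node above $2U^4$. It broadcasts these values, rounded down to multiples of $\delta$.
2. Let $\tilde r_i$ be the rounded residuals. Let $\tilde\psi_{ij}$ interpolate the rounded values linearly and be constant after the last node. Every processor finds the greatest $y\ge0$ satisfying
$$y_i\le\tilde r_i+\frac1d\sum_{j\in J_k}\tilde\psi_{ij}(d\,y_j)\qquad(i\in\Gamma\text{ in block }k), \tag{13}$$
and replaces $u$ by $u-y$.

At the end, each processor computes its block of $\Phi(u)$ and converts it to the variable $x$.

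**Theorem 3.** *Let $A,B$ be $\gamma$-dominant $Z$-matrices satisfying (2), and let $\delta=U^{-15}$. Then Method 1 reaches tolerance $\tau$ after $O(d\log U)$ synchronizations, with messages of $O(d^2\log^2U)$ bits.*

*Proof.* All vectors are restricted to $\Gamma$. We maintain $\Phi(u)\le u$, which holds initially because $T(Uv)\le Uv$.

This invariant implies $\xi:=u-u^*\ge0$. Indeed, let $t\ge0$ be minimal with $u^*\le u+tv$. Then (12) gives $u^*\le u+t(v-e)$, so $t=0$. Since the iterates decrease and $\|u^*\|_1\le U^4$, we also have $\xi\le2U^4e$.

The right-hand side of (13) is nonnegative, bounded and nondecreasing in $y$. Hence the componentwise supremum of all solutions is the greatest solution.

Put $\Psi_i(y)=\Phi_i(u)-\Phi_i(u-y)$. By Lemma 6, $\Psi_i$ is concave and subadditive for $y\ge0$, with $\Psi_i(0)=0$. Therefore

$$\frac1d\sum_{j\in J_k}\psi_{ij}(d\,y_j)\le\Psi_i(y)\le\sum_{j\in J_k}\psi_{ij}(y_j). \tag{14}$$

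Concavity and monotonicity give $\tilde\psi_{ij}\le\psi_{ij}$. So (13) and (14) imply $\Phi(u-y)\le u-y$, and the invariant is preserved.

Next, for $0\le t\le2U^4$,

$$\tilde\psi_{ij}(t/2)\ge\psi_{ij}(t)/2-K\delta. \tag{15}$$

For $t\ge\delta$, this follows from concavity, because the nodes enclosing $t/2$ lie in $[0,t]$. For $t<\delta$, it follows from the Lipschitz bound.

Let $t_0=2d(K+1)\delta$ and $\xi'=(\xi-t_0v)^+$. Then $u-\xi'\le u^*+t_0v$. Wherever $\xi_i'>0$, inequality (12) therefore gives

$$r_i+\Psi_i(\xi')=u_i-\Phi_i(u-\xi')\ge\xi_i'+t_0.$$

By (14) and (15), the right-hand side of (13) at $\xi'/(2d)$ is then at least

$$\frac{r_i+\Psi_i(\xi')}{2d}-(K+1)\delta\ge\frac{\xi_i'}{2d}.$$

Where $\xi_i'=0$, the inequality in (13) is trivial. Thus $\xi'/(2d)$ solves (13), so $y\ge\xi'/(2d)$ and

$$0\le\xi_{\rm new}\le\Big(1-\frac1{2d}\Big)\xi+(K+1)\delta v.$$

After $O(d\log U)$ iterations, $\|\xi\|_\infty\le5U^6\delta$. The last local solve and the conversion to $x$ multiply the error by at most $U^4$, which leaves it below $\tau$. Each message contains $O(d^2\log U)$ numbers of $O(\log U)$ bits. ∎

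## 5 | UNRESTRICTED COMMUNICATION

For general sparsity patterns, an obstacle remains even when communication is free. A comparator gate replaces two bits by their minimum and maximum, and each output is used at most once. The class CC consists of the problems that reduce in logarithmic space to evaluating circuits of such gates. Allowing negation gates does not change the class, and stable marriage is CC-complete.$^{21,22}$ It is conjectured that CC is not contained in NC, the class of problems solvable in polylogarithmic time on polynomially many processors.$^{21,22}$

**Theorem 4.** *The following promise problem is CC-complete under logarithmic-space reductions. The input consists of 1-dominant integer matrices $A,B$, an integer vector $q$, an index $i$ and an integer $t\ge0$, all in unary. The task is to distinguish $z_i^*\ge t+2/3$ from $z_i^*\le t+1/3$.*

*Proof.* For hardness, append to a comparator circuit a last gate that compares its output with the constant 1. Number the gates $1,\dots,n$ in order, and let $\xi_j$ be the sum of the inputs of gate $j$, minus one. The outputs of that gate are $\xi_j^+$ and $1-\xi_j^-$. Hence the circuit has value $\xi_n^+$, and

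$$\xi=P\xi^+-Q\xi^-+r.$$

Here $r\in\{-1,0,1\}^n$, and $P,Q$ are strictly lower triangular zero-one matrices with at most one nonzero entry per column.

With $C=3n^2$, set $A=(C+1)I-CP$, $B=(C+1)I-CQ$ and $q=Cr$. Then $G(\xi)-q=\xi$. By (4), $\xi=[(C+1)I-CS](\xi-x^*)$ for a nilpotent $S$ with $\|S\|_1\le1$. Thus $\|\xi-x^*\|_1\le n^2/(C+1)<1/3$, and we take $i=n$ and $t=0$.

For membership, we simulate the iteration (3). Let $U\ge2$ bound $n$ and the data. Put $E=U^{16}$, $X=E^2$ and $\delta=U^{-28}$, so that $\|u^*\|_1\le U^4=X\delta$.

Represent a grid value $u_j\in[-X\delta,X\delta]$ by $2X$ sorted wires containing $X+u_j/\delta$ ones. Counting outward from the middle, one half starts with exactly $u_j^+/\delta$ ones, and the other with exactly $u_j^-/\delta$ zeros.

Cut both halves into runs of $E$ wires. From each run of the first half, send $\lfloor E|(P_A)_{ij}|\rfloor$ wires to component $i$, negated if $(P_A)_{ij}<0$. Do the same with the second half and $P_B$. Since both matrices have 1-norm below one, no wire is needed twice.

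Relative to the case $u_j=0$, the number of ones sent from $j$ to $i$ changes by

$$\big[(P_A)_{ij}u_j^+-(P_B)_{ij}u_j^-\big]/\delta,$$

up to an error of at most $X/E+E=2E$.

At component $i$, we add constant wires, sort, and keep $2X$ consecutive wires. In this way we can add any prescribed integer to the count and truncate the result to $[0,2X]$. So we compute $T(u)$ with 1-norm error at most $2n^2E\delta\le2U^{-10}$, followed by a truncation that does not increase the distance from $u^*$.

After $10U^3$ iterations from zero, the error is at most $2U^{-8}+U^4\exp(-10U)<1/12$. Since $z_i^*=(u_i^*)^+/a_{ii}$ and $a_{ii}\ge1$, one wire decides the problem. If the threshold lies outside the represented range, the answer is constant. The circuit has polynomial size and can be written in logarithmic space. ∎

## 6 | CONCLUSIONS

We have shown that, with messages limited to a small power of the block size, HLCPs can require a number of synchronizations that is almost linear in the number of processors. This happens already for a fixed, arbitrarily small relative perturbation of the one-dimensional Laplacian. The bound holds for every method in the model, and its exponent cannot be improved.

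For tridiagonal diagonally dominant $M$-matrices with polynomially bounded parameters, the domination condition (2) permits a logarithmic number of synchronizations. Relaxing it by any fixed factor destroys this property. For general diagonally dominant matrices, no polylogarithmic-time method on polynomially many processors exists unless $\mathrm{CC}\subseteq\mathrm{NC}$.

We have not determined the largest admissible $\kappa$ in Theorem 1, nor whether Theorem 3 extends to all the sign patterns allowed in Reference 7.
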